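# Causal Networks Far from Unfaithfulness Can Take Doubly Exponentially Many Samples to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Zhang (2020) study the problem of learning the Markov equivalence class of a causal Bayesian network on categorical variables. Their optimal methods converge at every faithful network, uniformly under small perturbations that leave the graph fixed. Can this guarantee be given a polynomial rate? This paper shows that it cannot. We construct two networks on four variables, with at most $m$ categories each, whose graphs are not Markov equivalent. Each network is at distance $\Omega(1/m)$ from every unfaithful network with its graph, yet telling them apart takes $2^{2^{\Omega(m)}}$ observations. A doubly exponential sample size always suffices, and with three variables a polynomial one does. With five variables, a doubly exponential lower bound holds even when every cell has inverse-polynomial probability. For learning the sparsest graph on $K$ variables with at most three categories, the corresponding sample size is triply exponential in $K$, and this is tight.

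## 1. Introduction

Suppose that we wish to learn the structure of a causal Bayesian network from non-experimental data. Lin and Zhang (2020) show that, for categorical variables, a learning method can converge to the true Markov equivalence class $(a)$ almost everywhere, $(b)$ on a maximal domain, and $(c)$ with adherent local uniformity. They also show that any such method converges at every faithful network. Mode $(c)$ is the part of their guarantee that concerns robustness: a low error probability survives small perturbations of the distribution that keep the graph fixed.

Uniformity cannot be global, even over the faithful networks (Robins et al., 2003). The usual explanation is that a faithful network can be very close to an unfaithful one. So suppose that the true network is *not* close to one: no perturbation of size less than $r$ that keeps its graph makes it unfaithful. By Lin and Zhang's theorem and compactness, one finite sample size works for all such networks. *How large must it be?*

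One would hope for a polynomial in $1/r$ and the size of the probability table. The main result, theorem 1, says:

- With at most three variables, a polynomial suffices.
- With four variables, every method needs a sample size that is doubly exponential in the number of categories, already when $1/r$ is linear in that number.
- A doubly exponential sample size is attained, for any set of variables, by a method that achieves $(a)$+$(b)$+$(c)$.

The source of the difficulty is that $r$ measures distance *within* the model of one graph, whereas a learner has to rule out the models of *other* graphs. Two models can run extremely close together at a place far from their intersection.

Earlier work obtains uniform guarantees from *strong faithfulness*, which directly bounds conditional dependences from below (Zhang and Spirtes, 2003). Uhler et al. (2013) study how often that condition fails in Gaussian models, through neighborhoods of the unfaithful hypersurfaces. Kenig and Suciu (2022) and Drton et al. (2024) ask when approximate independences imply further ones. The question here is how far an approximate independence can be from an exact one inside the same model. We know of no earlier superpolynomial lower bound for causal learning in terms of that distance and the table size.

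Two ingredients are borrowed. One is repeated squaring by von Staudt's point-line constructions, which Goodman, Pollack and Sturmfels (1990) used to force doubly exponential spread in planar configurations. The other is that pairs of conditional independence statements can encode point-line incidences. This is due to work on models with hidden variables; the closest result is that of Clarke, Grace, Mohammadi and Motwani (2021, theorem 7.7), who embed arbitrary matroids in such models. What is added here is a quantitative obstruction, placed between two fully observed, robustly faithful networks.

Sections 2 and 3 give definitions, and sections 4 and 5 state the results. Section 6 proves the central lemma and the four-variable lower bound. The other proofs are in the appendices. Asymptotic notation hides only absolute constants.

## 2. Review of Standard Definitions

Let $\mathcal V$ be a set of $K$ variables, each with finitely many categories and at least two. A **cell** assigns a value to every variable, and $N$ denotes the number of cells. Write $\Delta$ for total variation distance.

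For a directed acyclic graph $G$ on $\mathcal V$, let $\mathcal D_G$ be the set of distributions to which $G$ is Markov, and let $\mathcal I(G)$ be the set of conditional independence statements that $G$ entails. Let $\mathcal D_\kappa$ be the set of distributions that satisfy a statement $\kappa$. Graphs with the same $\mathcal I(G)$ are **Markov equivalent**.

A **causal state** is a pair $(G,P)$ with $P\in\mathcal D_G$. It is **faithful** if $P$ satisfies no statement outside $\mathcal I(G)$. A **rival** of $G$ is a graph that is not equivalent to $G$ and has no more edges than $G$. The state is **frugal** if no rival of $G$ is Markov to $P$. This is the sparsest Markov representation condition of Raskutti and Uhler (2018).

A statement $A\perp B\mid C$ is **elementary** if $A$ and $B$ are single variables. Its **defects** are the polynomials
$$P(a,b,c)P(c)-P(a,c)P(b,c).$$
We use four standard facts.

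- **(S1)** Every conditional independence statement is equivalent to a conjunction of elementary ones.
- **(S2)** An elementary statement holds exactly when its defects vanish. The values of a defect at $P$ and $Q$ differ by at most $4\Delta(P,Q)$.
- **(S3)** If $A$ precedes $B$ in a topological order of $G$ and they are not adjacent, then $G$ entails that $A$ and $B$ are independent given the other predecessors of $B$.
- **(S4)** If $\mathcal I(G)\supsetneq\mathcal I(G')$, then $G$ has fewer edges than $G'$ (Chickering, 2002). So faithful states are frugal.

A **learning method** $\hat H$ maps each finite sample to a Markov equivalence class. Its **error probability** in $(G,P)$ at sample size $n$ is the probability that it misses the class of $G$, given $n$ IID observations from $P$. It **converges** in that state if this probability tends to zero.

Mode $(a)$ requires convergence outside a nowhere dense set of states. Mode $(b)$ requires that no method converge on a strictly larger set. Mode $(c)$ requires that, wherever the method converges, it converge uniformly on a neighborhood. Small neighborhoods consist of states with the same graph and nearby distributions.

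## 3. Key Definitions: Radii and Sample Sizes

Define the **faithful radius** and the **frugal radius** of a state $s=(G,P)$ by
$$\rho(s)=\inf\{\Delta(P,R): R\in\mathcal D_G,\ (G,R)\text{ is not faithful}\},$$
$$\rho^*(s)=\inf\{\Delta(P,R): R\in\mathcal D_G,\ (G,R)\text{ is not frugal}\},$$
with $\inf\varnothing=\infty$.

For $0<r\le1$, let $n_{\hat H}(r)$ be the least sample size from which on $\hat H$ has error probability at most $1/3$ in every state with $\rho(s)\ge r$. It is infinite if there is no such size. Define $n^*_{\hat H}(r)$ in the same way from $\rho^*$. Since $\rho\le\rho^*$, we have $n_{\hat H}\le n^*_{\hat H}$.

The states with $\rho(s)\ge r$ form a compact set of faithful states. So $n_{\hat H}(r)$ is finite whenever $\hat H$ achieves $(a)$+$(b)$+$(c)$. Conversely, a method can be uniformly reliable on a ball of radius $r$ around every state with $\rho(s)\ge 2r$ only from sample size $n_{\hat H}(2r)$ on. Thus $n_{\hat H}$ measures how soon mode $(c)$ takes effect.

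## 4. Main Result & Discussion

**Theorem 1.** *There are absolute constants $\alpha>0$ and $m_0$ for which the following hold.*

1. *Let $L\ge3$ and $0<t\le1/2$. Let $\mathcal V=\{X,Y,Z,W\}$, where $X$ is ternary, $W$ is binary, and $Y$ and $Z$ have $m\ge5L+m_0$ categories each. There are two states with inequivalent graphs, each of faithful radius at least $\alpha t/L$, whose distributions are at distance at most $t^{2^L}/3$. Consequently, every learning method has*
$$n_{\hat H}(\alpha t/L)\ \ge\ (1/t)^{2^L}.$$
2. *For every $\mathcal V$, some method achieving $(a)$+$(b)$+$(c)$ has, for all $0<r\le 1$,*
$$n_{\hat H}(r)\ \le\ n^*_{\hat H}(r)\ \le\ (2/r)^{2^{O(N)}}.$$
3. *If $K\le3$, that method has $n_{\hat H}(r)\le(N/r)^{O(1)}$.*

Clause 1 can be read in two ways. First, take $t=1/2$ and $L$ as large as possible. Then $N=6m^2$, the radius is of order $1/m$, and the best possible sample size lies between
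$$2^{2^{\Omega(m)}}\quad\text{and}\quad 2^{2^{O(m^2)}}.$$
Second, fix the variables and let $t\to0$. The sample size is then bounded by a power of $1/r$, but the exponent must be $2^{\Omega(m)}$.

The two states disagree on a causal question. One graph has the edges $X\leftarrow Z\to Y$, with $W$ a child of all three. In every equivalent graph, $W$ has no effects. In the other graph, $Y$ and $W$ are common causes of the nonadjacent variables $X$ and $Z$. In every equivalent graph, $W$ causes at least one of $X$ and $Z$.

The lower bound applies to every method. It cannot be avoided by giving up mode $(b)$, by assuming faithfulness, or by knowing that one of these two states is the true one.

It also shows that distance from unfaithfulness is a poor guide to strong faithfulness. Each of the two networks comes within $t^{2^L}$ of satisfying an extra independence. But it has to move by $\Omega(t/L)$ to satisfy any extra independence while keeping its graph.

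The examples have two special features: many cells have probability zero, and two variables have many categories. The next section addresses each.

## 5. Main Result Strengthened

**Theorem 2.**

1. *For every sufficiently large $L$, there are five variables with $O(L^2)$ categories each, and two states on them with inequivalent graphs, with the following properties. Both faithful radii and all cell probabilities are at least $L^{-O(1)}$. The two distributions are at distance at most $2^{-2^L}$.*
2. *For every sufficiently large even $K$, let $\mathcal V$ consist of one ternary and $K-1$ binary variables. There is a radius $r_K\ge2^{-O(K)}$ such that*
$$\min_{\hat H}\,n^*_{\hat H}(r_K)=2^{2^{2^{\Theta(K)}}}.$$
*The upper bound is attained by a method achieving $(a)$+$(b)$+$(c)$.*

In clause 1, polynomially many observations estimate every cell probability to within one percent of its value. Identifying the graph still takes $\Omega(2^{2^L})$ observations. So the difficulty does not depend on zeros or on exponentially rare events.

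In clause 2, $1/r_K$ is polynomial in the number of cells. That clause concerns the frugal radius; we do not prove it for the faithful radius.

## 6. Proof of an Important Lemma

Fix $L\ge3$ and $0<t\le1/2$, and put $x_i=t^{2^i}$. Consider the following $3L+5$ **points** of $\mathbb R^3$: the unit vectors $E_1,E_2,E_3$, the vector $D=(1,1,0)$, and
$$A_i=(1,x_i,1)\quad(0\le i\le L),\qquad B_i=(x_i,x_i,1),\quad C_i=(x_i,x_{i+1},1)\quad(0\le i<L).$$
For each $i<L$, form five **triples**. In each, the **middle** point is a nonnegative combination of the two **ends**.

| Triple | Ends | Middle |
|---|---|---|
| 1 | $E_1,\ B_i$ | $A_i=B_i+(1-x_i)E_1$ |
| 2 | $E_3,\ D$ | $B_i=E_3+x_iD$ |
| 3 | $E_2,\ C_i$ | $B_i=C_i+(x_i-x_{i+1})E_2$ |
| 4 | $E_3,\ A_i$ | $C_i=x_iA_i+(1-x_i)E_3$ |
| 5 | $E_1,\ C_i$ | $A_{i+1}=C_i+(1-x_i)E_1$ |

Add a last triple with ends $E_1,E_3$ and middle $A_L$. It is only nearly dependent, since $A_L=E_1+E_3+x_LE_2$.

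Let $p_z$ be the point $z$ scaled to a probability vector. A **flag** is a pair $(y,z)$ in which $y$ is a triple and $z\in y$. The flag consisting of the last triple and $A_L$ is **exceptional**. Put $v_{yz}=(\frac12,0,\frac12)$ at the exceptional flag, and $v_{yz}=p_z$ at all others.

The vectors $v_{yz}$ of each triple lie in a plane. The vectors of each point agree, except for one discrepancy of order $x_L$. The next lemma says that this discrepancy cannot be removed by any perturbation much smaller than $t$.

**Lemma 3 (The Rigidity Lemma).** *Suppose that each flag is assigned a vector $q_{yz}\in\mathbb R^3$ with $\|q_{yz}-v_{yz}\|_1\le t/20$. Then the following cannot both hold:*

1. *For every point $z$, the vectors $q_{yz}$ span at most one dimension.*
2. *For every triple $y$, the vectors $q_{yz}$ span at most two dimensions.*

**Proof.** Suppose for *reductio* that both hold. For each point $z$, choose a nonexceptional flag containing it and write $z'$ for its vector. All the $q_{yz}$ are nonzero, so each is a nonzero multiple of $z'$. Hence the primed vectors of every triple are linearly dependent.

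*Step 1.* The normalized points $(E_1,E_3,A_0)$, $(E_2,E_3,D)$ and $(E_1,E_2,A_i)$ have absolute determinants $t/(2+t)$, $1/2$ and $1/(2+x_i)$. All exceed $t/5$. A determinant is multilinear and is bounded by the product of the $\ell_1$ norms of its columns. So passing to the primed vectors changes it by at most $(1+t/20)^3-1\le t/5$. These sets of vectors therefore stay independent.

*Step 2.* Let $\ell=\operatorname{span}(E_1',E_3')$. The last triple gives $A_L'\in\ell$, and step 1 gives $A_0'\notin\ell$. Choose $i$ with $A_{i+1}'\in\ell$ and $A_i'\notin\ell$.

*Step 3.* The vectors $E_1'$ and $A_{i+1}'$ are independent, so they span $\ell$. Triple 5 then gives $C_i'\in\ell$. By triple 4,
$$C_i'\in\operatorname{span}(E_3',A_i')\cap\ell=\operatorname{span}(E_3').$$
Since $C_i'\neq0$, triples 3 and 2 give
$$B_i'\in\operatorname{span}(E_2',E_3')\cap\operatorname{span}(D',E_3')=\operatorname{span}(E_3').$$
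Since $B_i'\ne0$, triple 1 gives $A_i'\in\ell$, a contradiction. ∎

The two conditions of the lemma will be imposed by two independence statements. The following device removes all other statements from consideration.

**Lemma 4.** *Let $\sigma$ be $X\perp Y\mid C_\sigma$ with $Z\in C_\sigma$, and let $\tau$ be $X\perp Z\mid C_\tau$ with $Y\in C_\tau$. Some finitely supported distribution $\Gamma$ satisfies $\sigma$, $\tau$, and no other elementary statement. All variables other than $Y$ and $Z$ can be taken to have values in $\{0,1\}$.*

**Proof.** For each other elementary statement $\kappa=(A\perp B\mid C)$, we give a **piece**: a distribution that satisfies $\sigma$ and $\tau$ and violates $\kappa$. Variables not mentioned are constant.

- If $\{A,B\}$ is neither $\{X,Y\}$ nor $\{X,Z\}$, let $A=B$ be a fair bit. Each of $\sigma$ and $\tau$ has a constant side.
- If $\{A,B\}=\{X,Y\}$ and there is a variable $T\in C_\sigma\setminus C$, let $X=Y=T$ be a fair bit. Then $X$ is constant given $C_\sigma$, and also given $C_\tau$.
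- If $\{A,B\}=\{X,Y\}$ and there is no such variable, choose $T\in C\setminus C_\sigma$. Let $X,Y$ be independent fair bits and $T=X\oplus Y$. All of $C_\sigma$, including $Z$, is constant, so $\sigma$ and $\tau$ hold.

The pair $\{X,Z\}$ is treated symmetrically.

Relabel the categories so that distinct pieces use disjoint values of $Y$ and disjoint values of $Z$. Each of $C_\sigma$ and $C_\tau$ then identifies the piece, so every mixture satisfies $\sigma$ and $\tau$. Each $\kappa$ has a defect that is a nonzero quadratic form in the mixture weights. Choose positive weights at which none of these forms vanishes. ∎

**Proof of clause 1 of theorem 1.** Take
$$\sigma:\ X\perp Y\mid Z,\qquad\qquad \tau:\ X\perp Z\mid Y,W.$$
Let $G_\sigma$ have all forward edges in the order $Z,X,Y,W$ except $X\to Y$. Let $G_\tau$ have all forward edges in the order $Y,W,X,Z$ except $X\to Z$. Their models are $\mathcal D_\sigma$ and $\mathcal D_\tau$.

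Fix $\Gamma$ from lemma 4. By (S2), there is an absolute constant $0<\gamma\le1/10$ with the following property, which is unaffected by adding categories:

> $(*)$ Every distribution within $3\gamma$ of $\Gamma$ violates all elementary statements other than $\sigma$ and $\tau$.

Add the triples as new categories of $Y$, and the points as new categories of $Z$. This fits within $5L+m_0$ categories for a suitable constant $m_0$.

Define a distribution $Q_0$ as follows. Draw a uniform flag $(Y,Z)$. Number the ends of $Y$ by $0$ and $1$. The vector $v_{YZ}$ is a convex combination of the normalized ends; draw $W$ according to the weights of that combination. Finally, draw $X$ from the normalized end numbered $W$. Then $Q_0$ satisfies $\tau$, and the law of $X$ given a flag is $v_{yz}$.

Put $Q=(1-\gamma)\Gamma+\gamma Q_0$. It satisfies $\tau$, and each flag has probability $\omega=\gamma/(15L+3)$. Obtain $P$ from $Q$ by changing the law of $X$ at the exceptional flag to $p_{A_L}$. Keep the conditional law of $W$ given $X,Y,Z$, choosing it arbitrarily where it is undefined. Then $P$ satisfies $\sigma$, and since $L\ge3$,
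$$\Delta(P,Q)=\frac{\omega x_L}{2+x_L}\le\min\Big\{\frac{\omega t}{80},\ \frac{x_L}{3}\Big\}.$$

Let $R$ be any distribution with $\Delta(R,Q)\le\omega t/40$. At each flag, put
$$q_{yz}=R(X=\cdot,\,Y=y,\,Z=z)/\omega.$$
These vectors are within $t/20$ of the $v_{yz}$ in $\ell_1$. If $R$ satisfies $\sigma$, they meet condition 1 of lemma 3. If $R$ satisfies $\tau$, they meet condition 2, because $W$ is binary. So $R$ does not satisfy both. By $(*)$, it satisfies no other elementary statement.

Thus every such $R$ in $\mathcal D_\sigma$ is faithful to $G_\sigma$, and every such $R$ in $\mathcal D_\tau$ is faithful to $G_\tau$. The two graphs are inequivalent, since $Q\in\mathcal D_\tau\setminus\mathcal D_\sigma$. The states $(G_\sigma,P)$ and $(G_\tau,Q)$ have faithful radii at least $\omega t/80\ge\gamma t/(1440L)$. Take $\alpha=\gamma/1440$.

If a method errs with probability at most $1/3$ in both states at sample size $n$, then
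$$1/3\le\Delta(P^n,Q^n)\le n\,\Delta(P,Q)\le nx_L/3.$$
Hence $n\ge(1/t)^{2^L}$. ∎

## 7. Closing: Some Possibilities for Future Research

Adherent local uniformity can be given a doubly exponential rate, and in general nothing substantially better. This is a worst-case statement. The hard networks are finely tuned, although they are far from every unfaithful network with their graphs.

Three questions remain. First, at inverse-polynomial radius, our bounds place $\log\log n$ between the orders $\sqrt N$ and $N$, and the exact order is open. Second, our radius decreases like $1/L$, because removing one triple breaks the chain of squarings. A radius independent of $L$ would seem to require a system of incidences that stays unsatisfiable after a constant fraction is deleted. Third, it is open whether clause 2 of theorem 2 holds for the faithful radius.

## Appendix A. Proof of the Upper Bound (Clause 2) of Theorem 1

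### A.1 Construction of a Learning Method

Let $\hat P_n$ be the empirical distribution. Accept a statement $\kappa$ when $\Delta(\hat P_n,\mathcal D_\kappa)<n^{-1/4}$. List the Markov equivalence classes by nondecreasing number of edges. Output the first class all of whose statements are accepted.

Lin and Zhang (2020, appendix A.3) prove that a method of this form achieves $(a)$+$(b)$+$(c)$ under two conditions:

1. A class that entails strictly more statements than another is listed earlier.
2. Each test is uniformly consistent where its statement holds, and locally uniformly consistent where it fails.

The first condition is (S4). For the second, $\mathbb E\,\Delta(\hat P_n,P)\le\frac12\sqrt{N/n}$, so Markov's inequality gives
$$\Pr\big(\Delta(\hat P_n,P)\ge n^{-1/4}\big)\le\tfrac12\sqrt N\,n^{-1/4}.\tag{1}$$
This bound is uniform in $P$, and each $\mathcal D_\kappa$ is closed. The second condition follows.

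Define the **margin** of $s=(G,P)$ by
$$\lambda(s)=\min_{G'\text{ a rival of }G}\ \max_{\kappa\in\mathcal I(G')}\Delta(P,\mathcal D_\kappa).$$
If $\Delta(\hat P_n,P)<n^{-1/4}\le\lambda(s)/2$, then all of $\mathcal I(G)$ is accepted and every rival has a rejected statement. The output is then correct. By (1), the error probability is at most $1/3$ whenever
$$n\ge\max\{6N^2,\ (2/\lambda(s))^4\}.\tag{2}$$

### A.2 Bounding the Margin

We use the degree-four case of theorem 1 of Jeronimo, Perrucci and Tsigaridas (2013).

> Let $T\subseteq\mathbb R^N$, $N\ge2$, be defined by $h$ polynomial equations and weak inequalities. Suppose that those polynomials, and a further polynomial $g$, have degree at most four and integer coefficients of absolute value at most $H$. If the minimum of $g$ on a compact connected component of $T$ is nonzero, its absolute value is at least
> $$\big(2^{4-N/2}\max\{H,2N+2h\}\,4^N\big)^{-N8^N}.$$

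Suppose that $\rho^*(G,P)\ge r$, and let $G'$ be a rival of $G$. Put $J=\lceil N/r\rceil$. Let $T$ consist of the $R\in\mathcal D_G$ such that, at every cell $u$,
$$\lfloor JP(u)\rfloor\le JR(u)\le\lfloor JP(u)\rfloor+1.$$
This compact set contains $P$ and lies within $r/2$ of it. So $T$ does not meet $\mathcal D_{G'}$.

Let $g$ be the sum of the squared defects of the elementary statements in $\mathcal I(G')$. By (S1) and (S2), $g$ is positive on $T$.

There are at most $K^22^KN\le N^4$ defects in all. So the cited theorem applies with $h\le N^{O(1)}$ and $H\le N^{O(1)}/r$. On the component containing $P$, it gives
$$g(P)\ge(r/2)^{2^{O(N)}}.$$
Some defect occurring in $g$ has absolute value at least $\sqrt{g(P)}/N^2$ at $P$. By (S2), $\lambda(s)\ge(r/2)^{2^{O(N)}}$. Clause 2 follows from (2). ∎

## Appendix B. Proof of the Three-Variable Bound (Clause 3) of Theorem 1

Write $\lesssim$ for an inequality up to a factor $N^{O(1)}$.

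**Lemma 5.** *Let $K\le3$ and $P\in\mathcal D_G$. Let $\kappa\notin\mathcal I(G)$ be elementary, with $\Delta(P,\mathcal D_\kappa)\le\delta$. Then $\Delta(P,\mathcal D_G\cap\mathcal D_\kappa)\lesssim\delta^{1/4}$.*

**Proof.** We may assume that $\delta$ is positive and smaller than a suitable fixed power of $1/N$. If $\kappa$ is $A\perp B\mid C$, with $C$ possibly empty, then
$$\Delta\big(P(a,b,c),\ P(b,c)P(a\mid c)\big)\le4\delta.\tag{3}$$
To see this, take a nearest $R\in\mathcal D_\kappa$. Pass from $P(b,c)P(a\mid c)$ to $P(b,c)R(a\mid c)$, then to $R(a,b,c)$, then to $P(a,b,c)$. The steps cost at most $2\delta$, $\delta$ and $\delta$.

The lemma is immediate for a complete graph and vacuous for an empty one. For one edge on three variables, (3) puts $P$ within $4\delta$ of a product distribution.

For two edges, $\mathcal D_G$ is defined by one elementary statement. After moving $P$ by at most $\delta$, we may choose either of the two statements to hold exactly, with the other within $\delta$. Up to renaming there are four cases. In each, let the first statement be exact.

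*Case 1: $A\perp C\mid B$ and $A\perp B$.* The distribution $P(a)P(b)P(c\mid b)$ satisfies both, and is within $4\delta$ of $P$.

*Case 2: $A\perp B$ and $A\perp C$.* Given $A=a$, resample $C$ through a maximal coupling of $P(C\mid a)$ with $P(C)$. This preserves the law of $(A,B)$ and makes $A$ and $C$ independent. By (3), it costs at most $4\delta$.

*Case 3: $A\perp B\mid C$ and $A\perp C\mid B$.* By (3),
$$\sum_{b,c}P(b,c)\,\Delta\big(P(A\mid b),P(A\mid c)\big)\le4\delta.$$
Delete the pairs $(b,c)$ at which the distance exceeds $\sqrt\delta$, and renormalize. The deleted mass is at most $4\sqrt\delta$.

The remaining pairs are the edges of a bipartite graph. Within one component, the original conditional laws of $A$ differ by at most $N\sqrt\delta$. Replace them by one representative. The component is determined by $B$ and also by $C$, so both statements now hold.

*Case 4: $A\perp B\mid C$ and $A\perp B$.* Put $\pi_c=P(c)$, $f_c=P(A\mid c)-P(A)$ and $g_c=P(B\mid c)-P(B)$, with $f_c=g_c=0$ when $\pi_c=0$. The covariance matrix
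$$\sum_c\pi_cf_cg_c^{\mathsf T}=P(A,B)-P(A)P(B)^{\mathsf T}$$
has entries $O(\delta)$, by (3).

We first remove rare values of $C$. Put $h=\sqrt\delta$ and $\theta_c=\sqrt{\pi_c/(\pi_c+h)}$. Give $c$ a probability proportional to $\pi_c+h$. Given $c$, let $A$ and $B$ be independent with laws $P(A)+\theta_cf_c$ and $P(B)+\theta_cg_c$. Since $\pi_c(1-\theta_c)\le h$, this moves $P$ by $\lesssim h$. Moreover,
$$(\pi_c+h)\theta_c^2=\pi_c,\qquad 0\le(\pi_c+h)\theta_c-\pi_c\le h/2.$$
So the new means of $\theta_cf_c$ and $\theta_cg_c$ are $\lesssim h$, and the new covariance is $\lesssim\delta+h^2\lesssim\delta$. Redefine $\pi,f,g$ from the new distribution. Now every $\pi_c\ge\sqrt\delta/2$.

Define linear maps from Euclidean spaces into $L^2(\pi)$ by $(\Phi\xi)(c)=\xi\cdot f_c$ and $(\Psi\zeta)(c)=\zeta\cdot g_c$. Then $\|\Phi^*\Psi\|\lesssim\delta$. Let $\Pi$ project onto the left singular vectors of $\Phi$ whose singular values exceed $\sqrt\delta$. We have
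$$\|\Phi-\Pi\Phi\|\le\sqrt\delta,\qquad\|\Pi\Psi\|\le\|\Phi^*\Psi\|/\sqrt\delta\lesssim\sqrt\delta.$$

Replace $\Phi$ and $\Psi$ by $\Pi\Phi$ and $(I-\Pi)\Psi$. The new maps annihilate the all-ones vectors, take values in the mean-zero functions, and have orthogonal ranges. So they define conditional tables with row sums one and covariance zero.

Because $\pi_c\ge\sqrt\delta/2$, each table entry has changed by at most some $\varepsilon\lesssim\delta^{1/4}$. Mix each table with the uniform table, giving the latter weight $N\varepsilon$. This makes all entries nonnegative and keeps the covariance zero. The resulting distribution satisfies both statements. ∎

By (S1) and (S4), every rival of $G$ entails an elementary statement outside $\mathcal I(G)$. Lemma 5 therefore gives $\rho(s)\lesssim\lambda(s)^{1/4}$. Clause 3 follows from (2). ∎

## Appendix C. Proof of Theorem 2

Throughout this appendix, $t=1/2$.

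### C.1 Removing the Rare Cells

Add a variable $U$, and take
$$\sigma:\ X\perp Y\mid Z,U,\qquad\qquad\tau:\ X\perp Z\mid Y,W.$$
Define $G_\sigma$ and $G_\tau$ as before, using the orders $Z,U,X,Y,W$ and $Y,W,X,Z,U$. Construct $\Gamma,\gamma,Q,P$ as in section 6, with $U=0$ at every flag.

We will fill the empty pairs $(y,z)$ with new, independent vectors. They will use up the extra categories of $U$ and $W$ exactly, so that lemma 3 still applies after they are projected away.

**Step 1: filling the table.** Put $k=6L$. Call the values of $Y$ **rows** and the values of $Z$ **columns**. The triples are the **core rows**, and the points are the **core columns**. Let there also be $k$ auxiliary rows and $k$ auxiliary columns, which include those used by $\Gamma$. Give $U$ and $W$ exactly $k$ categories each.

Mark as **padded** every pair of a core row and a core column that is not a flag. In each core column, mark further pairs from auxiliary rows until the column has exactly $k-1$ padded pairs. In each core row, mark further pairs from auxiliary columns until the row has exactly $k-2$.

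Give $X$ one new category for each padded pair, with unit vector $e_{yz}$. It now has $d=O(L^2)$ categories. Extend $v_{yz}$ to all pairs, using the first rule that applies:

- If $Q(y,z)>0$, use $Q(X\mid y,z)$.
- At a padded pair, use $e_{yz}$.
- In a core column $z$, use $p_z$.
- In a core row, use the normalized end numbered $0$.
- Otherwise, use $E_1$.

For each row $y$, there are probability vectors $b_{y0},\dots,b_{y,k-1}$ and probability weights $\beta_{yz}(j)$ such that
$$v_{yz}=\sum_j\beta_{yz}(j)\,b_{yj},\qquad Q(x,y,z,W=j)=Q(y,z)\,\beta_{yz}(j)\,b_{yj}(x).\tag{4}$$
In a core row, use the two normalized ends and the $k-2$ padding vectors. In an auxiliary row, use the at most two laws $\Gamma(X\mid y,W=j)$, one vector for each core column, and $E_1$. That is at most $3L+8\le k$ vectors, and any unused ones may be arbitrary.

Let $v^*$ agree with $v$, except that it is $p_{A_L}$ at the exceptional flag. The columns have the analogous representation, with $v^*,P,U$ in place of $v,Q,W$. A core column uses $p_z$ and its $k-1$ padding vectors. An auxiliary column uses at most $5L+4\le k$ vectors.

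**Step 2: making all probabilities positive.** Put $\varepsilon=\gamma/3$ and $\theta=\varepsilon/(2d)$. Define an invertible linear map by
$$\Lambda v=(1-\varepsilon)v+\frac\varepsilon d\Big(\sum_xv(x)\Big)\mathbf 1.$$
Let $\pi(y,z)$ be the mixture of $Q(y,z)$ with the uniform distribution, giving the latter weight $\varepsilon$. Let $\bar b_y$ be the average of the $\Lambda b_{yj}$, and put
$$\beta'_{yz}(j)=(1-\theta)\beta_{yz}(j)+\frac\theta k,\qquad b'_{yj}=\frac{\Lambda b_{yj}-\theta\bar b_y}{1-\theta}.$$
Then $b'_{yj}\ge(1-\varepsilon)b_{yj}+\theta\mathbf 1$ is a probability vector, and $\sum_j\beta'_{yz}(j)b'_{yj}=\Lambda v_{yz}$.

The distribution
$$M_\tau(x,y,z,j)=\pi(y,z)\,\beta'_{yz}(j)\,b'_{yj}(x)$$
of $X,Y,Z,W$ satisfies $\tau$. Its $XYZ$-marginal is $\pi\Lambda v$. By (4), cell by cell,
$$M_\tau\ge(1-\varepsilon)^3Q_{XYZW}+\mu,\qquad\text{where }\mu=\frac{\varepsilon\theta^2}{k\,|Y|\,|Z|}\ge L^{-O(1)}.$$
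The same construction on columns gives a distribution $M_\sigma$ of $X,Y,Z,U$. It satisfies $\sigma$, has $XYZ$-marginal $\pi\Lambda v^*$, and is at least $(1-\varepsilon)^3P_{XYZU}+\mu$.

Obtain $\tilde M_\sigma$ from $M_\sigma$ by changing its $XYZ$-marginal to $\pi\Lambda v$, keeping the conditional law of $U$. Both $\Delta(M_\sigma,\tilde M_\sigma)$ and $\Delta(P,Q)$ are at most $x_L/2$. So, for large $L$, the remainders
$$F_\sigma=\tilde M_\sigma-(1-\varepsilon)^3Q_{XYZU},\qquad F_\tau=M_\tau-(1-\varepsilon)^3Q_{XYZW}$$
are everywhere at least $\mu-x_L\ge\mu/2$. They have a common $XYZ$-marginal $F$. Put
$$Q^+=(1-\varepsilon)^3Q+\frac{F_\sigma F_\tau}{F}.$$
This distribution has marginals $\tilde M_\sigma$ and $M_\tau$, so it satisfies $\tau$. It is within $2\gamma$ of $\Gamma$, and all its cells have probability at least $\mu^2/4$.

Let $P^+$ combine $M_\sigma$ with $Q^+(W\mid X,Y,Z,U)$. Then $P^+$ satisfies $\sigma$, and $\Delta(P^+,Q^+)\le x_L/2$. For large $L$, its cells also have probability at least $L^{-O(1)}$.

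**Step 3: rigidity.** Put $r_0=\min_{y,z}\pi(y,z)/640$ and $\eta=1/160$. Suppose for *reductio* that some $R$ within $r_0$ of $Q^+$ satisfies both $\sigma$ and $\tau$. Define
$$\tilde v_{yz}=\Lambda^{-1}R(X=\cdot,\,Y=y,\,Z=z)/\pi(y,z).$$
In the $\ell_1$ operator norm, $\|\Lambda^{-1}\|\le2$. Hence $\|\tilde v_{yz}-v_{yz}\|_1\le\eta$. By $\sigma$ and $\tau$, the vectors $\tilde v_{yz}$ in any one column or row span at most $k$ dimensions.

Let $\Psi$ be the linear map that fixes $E_1,E_2,E_3$ and sends each $e_{yz}$ to $\tilde v_{yz}$. Since $\|\Psi-I\|\le\eta$, it is invertible, and $\|\Psi^{-1}-I\|\le2\eta$. Let $\Pi$ be $\Psi^{-1}$ followed by projection onto the three original coordinates.

The padded vectors $\tilde v_{yz}$ are independent and lie in the kernel of $\Pi$. A core column contains $k-1$ of them, so its image spans at most one dimension. A core row contains $k-2$, so its image spans at most two. At every flag,
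$$\|\Pi\tilde v_{yz}-v_{yz}\|_1\le2\eta(1+\eta)+\eta\le4\eta=t/20.$$
This contradicts lemma 3.

For large $L$ we have $x_L\le r_0\le\gamma$. So $(*)$ excludes every other elementary statement within $r_0$ of $Q^+$. Both $(G_\sigma,P^+)$ and $(G_\tau,Q^+)$ therefore have faithful radius at least $r_0/2\ge L^{-O(1)}$. This proves clause 1. ∎

### C.2 Bounding the Number of Categories

Write $K=2k+2$ and $L=2^{k-4}$. Keep $X$ ternary and $W$ binary. Let $Y=(Y_1,\dots,Y_k)$ and $Z=(Z_1,\dots,Z_k)$ be strings of binary variables.

Take $\sigma$ and $\tau$ as in the proof of clause 1 of theorem 1. Define $G_\sigma$ and $G_\tau$ from the same orders, omitting all $k$ edges $X\to Y_i$ and all $k$ edges $X\to Z_j$, respectively. Their models are again $\mathcal D_\sigma$ and $\mathcal D_\tau$.

Say that an elementary statement has **type $\sigma$** if it is $X\perp Y_i\mid C$ with $Z\subseteq C$ and $W\notin C$. Say that it has **type $\tau$** if it is $X\perp Z_j\mid C$ with $Y\cup\{W\}\subseteq C$.

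**Step 1: excluding all other statements.** Use the following $O(k^2)$ pieces, with unmentioned variables constant:

- $A=B$ is a fair bit, for each pair not of the form $\{X,Y_i\}$ or $\{X,Z_j\}$.
- $X=Y_i=Z_j$ is a fair bit, for each $i,j$.
- $X=Z_j=W$ is a fair bit, for each $j$.
- $W=X\oplus Y_i$, with $X$ and $Y_i$ independent fair bits, for each $i$.

As in lemma 4, every piece satisfies $\sigma$ and $\tau$, and every elementary statement of neither type fails in some piece.

Each piece uses at most two values of $Y$ and two of $Z$. Adding fixed strings modulo two changes no independence. So, for large $k$, we can greedily shift the pieces until they use disjoint values of $Y$ and disjoint values of $Z$. At least half of the strings remain unused.

There are $h\le K^22^K$ statements to exclude. For each, choose a defect that is a nonzero quadratic form in the mixture weights. The product of these forms has degree $2h$, so it is nonzero at some vector of weights in $\{1,\dots,2h+1\}$.

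Let $S\le2^{O(K)}$ be the sum of those weights, and let $\Gamma$ be the normalized mixture. Its probabilities are multiples of $1/(4S)$, so every chosen defect has absolute value at least $1/(16S^2)$. Thus, for some $\gamma\ge2^{-O(K)}$, every distribution within $3\gamma$ of $\Gamma$ violates all elementary statements of neither type.

Encode the triples and points by unused strings, and construct $P$, $Q$ and $\omega$ as in section 6. The argument there shows that no $R$ within $\omega t/40$ of $Q$ satisfies both $\sigma$ and $\tau$. Every elementary statement that such an $R$ satisfies has type $\sigma$ or type $\tau$.

**Step 2: excluding the rivals.** Let $G$ be Markov to such an $R$, and fix a topological order. By (S3), each missing edge gives a statement of one of the two types. The variables of that statement form an initial segment of the order, ending at an endpoint of the missing edge.

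The two types cannot both occur. A segment of type $\sigma$ contains $X$ and all of $Z$, but not $W$. A segment of type $\tau$ contains $W$, so it would be the longer one. But its last element is $X$ or some $Z_j$, which already lies in the shorter one.

Hence $G$ lacks at most $k$ edges. Suppose that it lacks exactly $k$, and that they are the edges between $X$ and $Y$. For each $i$, the later of $X$ and $Y_i$ comes after all of $Z$ and before $W$. Let $Y'$ consist of the bits of $Y$ that precede $X$. The Markov condition for $G$ then says that $X\perp Y'\mid Z$, and that each later bit of $Y$ is independent of $X$ given $Z$ and the earlier bits of $Y$. By the chain rule, this is equivalent to $\sigma$. In the same way, if the missing edges join $X$ to $Z$, then $\mathcal D_G=\mathcal D_\tau$.

Since $R$ is not in both models, $(G_\sigma,R)$ is frugal whenever $R\in\mathcal D_\sigma$, and likewise for $\tau$. So $(G_\sigma,P)$ and $(G_\tau,Q)$ have frugal radii at least $r_K=\omega t/80\ge2^{-O(K)}$. As $\Delta(P,Q)\le x_L/3$, every method has
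$$n^*_{\hat H}(r_K)\ge2^{2^L}=2^{2^{2^{K/2-5}}}.$$
The upper bound is clause 2 of theorem 1, with $N=3\cdot2^{K-1}$. ∎

## References

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research* 3, 507–554.

Clarke, O., Grace, K., Mohammadi, F., and Motwani, H. J. (2021). Matroid stratifications of hypergraph varieties, their realization spaces, and discrete conditional independence models. arXiv:2103.16550.

Drton, M., Henckel, L., Hollering, B., and Misra, P. (2024). Faithlessness in Gaussian graphical models. arXiv:2404.05306.

Goodman, J. E., Pollack, R., and Sturmfels, B. (1990). The intrinsic spread of a configuration in $\mathbb R^d$. *Journal of the American Mathematical Society* 3, 639–651.

Jeronimo, G., Perrucci, D., and Tsigaridas, E. (2013). On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization* 23, 241–255. arXiv:1112.0544.

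Kenig, B., and Suciu, D. (2022). Integrity constraints revisited: from exact to approximate implication. *Logical Methods in Computer Science* 18(1). arXiv:1812.09987.

Lin, H., and Zhang, J. (2020). On learning causal structures from non-experimental data without any faithfulness assumption. *Proceedings of Machine Learning Research* 117, 554–582.

Raskutti, G., and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat* 7, e183.

Robins, J. M., Scheines, R., Spirtes, P., and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika* 90, 491–515.

Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41, 436–463.

Zhang, J., and Spirtes, P. (2003). Strong faithfulness and uniform consistency in causal inference. *Proceedings of the 19th Conference on Uncertainty in Artificial Intelligence*, 632–639.
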